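# Solving Dec-POMDPs in One Sequential Sweep: The Entanglement-Width Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential central planning solves a decentralized partially observable Markov decision process (Dec-POMDP) one decision rule at a time. Each backup is then polynomial, but the whole computation may remain doubly exponential. This paper bounds the whole computation by one parameter, the *entanglement width* $k$, defined as the rank-width of the Hessian of the value at a random joint policy. First, we show that $k$ can be approximated from policy evaluations alone. Next, we prove that this pairwise quantity controls interactions of every order: low Hessian rank across a cut forces low rank on all powers of the value. Finally, we derive a planner that returns a $(1-\epsilon)$-optimal joint policy in one greedy sweep. It uses $(N/\epsilon)^{O(k)}$ exact policy evaluations, where $N$ counts the binary decisions in a joint policy, and it is told nothing about the structure of the model. Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor.

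## 1 Introduction

Dec-POMDPs model teams whose members share a reward but act on private information. Finite-horizon planning is NEXP-complete (Bernstein et al. 2002), and approximation is no easier (Rabinovich, Goldman, and Rosenschein 2003). Leading solvers use a central planner that reasons about occupancy states, that is, distributions over hidden states and joint histories (Dibangoye et al. 2016). Peralez et al. (2025) attribute much of the cost to *decision entanglement*, the mutual dependence of the agents' decision rules. They let the planner choose one rule at a time, which makes a backup polynomial in the sizes of the occupancy state and the value function.

Two questions remain. The first is when cheap backups add up to a cheap solution, since they cannot always do so unless EXP = NEXP. The second is how to measure entanglement. Several classes of weakly coupled problems are known to be easier, but each has its own algorithm, and the modeller must recognize the class.

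This paper answers both questions with one parameter. We write the value of a joint policy as a polynomial in $N$ binary decisions. The entanglement between two groups of decisions is the rank of the mixed second derivatives at a random policy. The *entanglement width* $k$ is the least level of entanglement at which all decisions can be merged along a tree. Three results follow.

1. A nearly optimal tree can be computed from $O(N^2)$ policy evaluations.
2. Along that tree, every power of the value has small sufficient statistics.
3. A single greedy sweep finds a $(1-\epsilon)$-optimal joint policy with $(N/\epsilon)^{O(k)}$ evaluations. The exponent cannot be lowered to $o(k)$ under the randomized exponential time hypothesis.

For bounded $k$, the entire solution is therefore polynomial in the size of an occupancy state. If $k$ is polynomial in the model size and the horizon, the cost is singly exponential.

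Section 2 recalls the model and introduces soft values. Section 3 defines entanglement width, and Section 4 gives the structural result. Section 5 presents the algorithm and the lower bound. Section 6 bounds the width of several classes of problems. All proofs are in the supplementary material.

## 2 Sequential Central Planning

This section recalls the multi-agent problem and recasts it as a sequence of binary choices by one planner.

### 2.1 Multi-Agent Formulation

**Definition 1.** An $n$-agent Dec-POMDP consists of finite sets of states $X$, joint actions $U=U^1\times\dots\times U^n$ and joint observations $Z=Z^1\times\dots\times Z^n$. It also specifies an initial state distribution, a law of the next state and joint observation given a state and joint action, a reward function $r$ on $X\times U$, a discount factor, and a horizon $\ell$.

A policy of agent $i$ maps its private histories of actions and observations to actions. The value of a joint policy is its expected cumulative discounted reward, and $\upsilon^*$ is the optimal value. A joint policy is *$(1-\epsilon)$-optimal* if its value is at least $(1-\epsilon)\upsilon^*$.

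We assume rational data, nonnegative rewards and $0<\epsilon\le 1/2$. Rewards in $[-c,c]$ can be shifted by $c$, in which case the guarantee gives an additive error of at most $2c\ell\epsilon$.

### 2.2 Single-Agent Reformulation

Peralez et al. (2025) select one private decision rule at a time, and Koops et al. (2023) one action at a time. We go down to single bits.

**Definition 2.** A private history $o$ of an agent with actions $u_1,\dots,u_m$ carries $m-1$ *switches* $\theta_{o,1},\dots,\theta_{o,m-1}\in[0,1]$. At $o$, the agent consults them in order and stops at $u_j$ with probability $\theta_{o,j}$. It takes $u_m$ if it never stops. Let $N\ge2$ be the total number of switches. The *value polynomial* $f(\theta)$ is the value of the joint policy given by $\theta\in[0,1]^N$.

No trajectory consults a switch twice, so $f$ is multilinear. Hence $\upsilon^*$ is the maximum of $f$ over $\{0,1\}^N$.

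Running times use a *size bound* $L\ge N$ with two properties. The values of deterministic policies are $L$-bit integers over a common $L$-bit denominator. Moreover, $f$ can be evaluated exactly at a rational point in time polynomial in $L$ and the length of that point.

For a tabular model, one evaluates $f$ by propagating the occupancy state. Then $L$ is polynomial in the horizon and the sizes of the model and the occupancy state. For factored models, $L$ can be much smaller. Our planner uses the model only through such evaluations.

**Definition 3.** Let $\iota$ assign values in $\{0,1\}$ to some of the switches. Its *soft value* of degree $D$ is
$$W_D(\iota)=\sum_{\theta\in\{0,1\}^N\text{ extending }\iota}f(\theta)^D.$$

**Lemma 1.** [Proof in Appendix B.1] *Let $D=\lceil N/\epsilon\rceil$. Fix the switches one at a time, in any order, always choosing the bit with the larger soft value. The resulting joint policy is $(1-\epsilon)$-optimal.*

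Approximating a maximum by a power sum is a standard device (Barvinok 2002; De Loera et al. 2006). The difficulty is that this sum has up to $2^N$ terms, a number doubly exponential in the horizon.

## 3 Measuring Decision Entanglement

This section defines the parameter that governs the cost of soft values and shows how to estimate it.

### 3.1 Entanglement Width

A *cut* is a set $S$ of switches, with complement $\bar S$.

**Definition 4.** The *entanglement* of $S$ is
$$\kappa(S)=\max_{\theta\in[0,1]^N}\ \operatorname{rank}\left[\frac{\partial^2f}{\partial\theta_a\,\partial\theta_b}(\theta)\right]_{a\in S,\ b\in\bar S}.$$

Entry $(a,b)$ says how much flipping switch $b$ changes the gain from flipping switch $a$. By multilinearity, it takes four policy evaluations. The maximum rank is attained at almost every $\theta$.

**Definition 5.** A *schedule* is a rooted binary tree whose leaves are the switches. Each node is identified with the set of leaves below it. The *width* of a schedule is the largest entanglement of a node, or $1$ if that is larger. The *entanglement width* $k$ is the least width of a schedule.

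Chronological schedules can be poor. An agent that sees one of $m$ signals and is paid for accepting twice in a row has $f=\frac1m\sum_j\theta_j\theta'_j$. The cut between its two stages has entanglement $m$. Pairing $\theta_j$ with $\theta'_j$ gives width $1$.

### 3.2 Finding a Schedule

**Lemma 2.** [Proof in Appendix B.2] *There is a randomized algorithm that makes $O(N^2)$ policy evaluations, runs in time $2^{O(k)}\mathrm{poly}(L)$, and returns a schedule together with a number $\hat k\le3k+1$. With probability at least $1-2^{-N-1}$, the schedule has width $\hat k$.*

The planner can thus measure a problem before solving it. It remains to show that a schedule chosen from pairwise information is useful for a polynomial of degree up to $N$.

## 4 Exploiting Low Entanglement

This section shows that entanglement determines the size of sufficient statistics.

For a polynomial $g$, let $\operatorname{rank}_S(g)$ be the least $\rho$ such that
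$$g(\theta)=\sum_{j=1}^{\rho}P_j(\theta_S)\,Q_j(\theta_{\bar S})$$
for some polynomials $P_j,Q_j$. Equivalently, it is the rank of the coefficient matrix of $g$ across the cut. The vector $P(\theta_S)$ is a linear sufficient statistic of the decisions in $S$ for predicting $g$.

**Theorem 1.** [Proof in Appendix C.3] *For every cut $S$ with entanglement $\kappa$ and every $D\ge1$,*
$$\frac1{(D+1)^2}\binom{\kappa+D-1}{D}\ \le\ \max_{0\le d\le D}\operatorname{rank}_S(f^d)\ \le\ (D+1)(2ND+2)^{2\kappa}.$$

Both bounds are polynomials in $D$, of degrees roughly $\kappa$ and $2\kappa$. Entanglement is therefore the growth exponent of these statistics, up to a factor of two and an additive constant.

The upper bound does not follow by expanding a low-rank formula for $f$. For example, $\prod_{j\le m}(1+\theta_j\theta'_j)$ has rank $2^m$ across the cut between primed and unprimed switches, while its entanglement is at most $m$. The proof instead treats the Hessian condition as a differential equation. Its characteristics cover a neighbourhood of a policy by a $2\kappa$-parameter family of product sets, on each of which $f$ is additive. Lagrange inversion turns this local picture into a polynomial identity.

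For the value itself, the dependence on $N$ disappears.

**Corollary 1.** [Proof in Appendix C.4] *If $\kappa(S)=\kappa\ge1$, then $\kappa\le\operatorname{rank}_S(f)\le2^{13\kappa}$. Consequently, the optimal value of completing a partial policy $\theta_S$ is a piecewise linear and convex function of a statistic of dimension at most $2^{13\kappa}$.*

This extends the sufficiency and convexity properties of sequential occupancy states to arbitrary cuts, with a dimension that depends only on entanglement. The example above shows that the exponential is necessary.

## 5 The Soft-Sweep Algorithm

This section computes soft values exactly along a schedule.

Let $R=(D+1)(2ND+2)^{2\hat k}$. The planner draws $R$ random joint policies $\xi^1,\dots,\xi^R$, called *probes*. Their coordinates are independent and uniform on $\{1/M,2/M,\dots,1\}$, where $M=2^{N+2}N^2DR$. A partial policy $a\in\{0,1\}^S$ is summarized by its performance against the probes:
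$$\phi_S(a)=\big(f(a,\xi^m_{\bar S})^D\big)_{m\le R}.$$

To compute $W_D(\iota)$, we attach a weighted list of partial policies to each node. A leaf lists the bits that $\iota$ allows, each with weight $1$. An internal node $S$ performs the following *backup*.

1. Combine each entry of one child's list with each entry of the other's, multiplying their weights.
2. Keep a subset of these entries whose vectors $\phi_S$ form a basis of the span of all of them.
3. Reweight the kept entries so that the weighted sum of the vectors $\phi_S$ is unchanged.

Every list has at most $R$ entries.

**Lemma 3.** [Proof in Appendix D.1] *Suppose the schedule has width at most $\hat k$. With probability at least $1-2^{-N-1}$ over the probes, for every $\iota$, the entries $a$ and weights $\omega(a)$ at the root satisfy $W_D(\iota)=\sum_a\omega(a)f(a)^D$.*

> **Algorithm 1: Soft-Sweep$(\epsilon)$**
>
> 1. Compute a schedule and $\hat k$ by Lemma 2.
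> 2. Set $D\leftarrow\lceil N/\epsilon\rceil$ and $\iota\leftarrow\emptyset$. Draw the probes.
> 3. For each switch $b$, compute $W_D(\iota,\theta_b=0)$ and $W_D(\iota,\theta_b=1)$ by backups, and add the better assignment to $\iota$.
> 4. Return $\iota$.

**Theorem 2.** [Proof in Appendix D.2] *Consider any Dec-POMDP with $N$ switches, size bound $L$ and entanglement width $k$. With probability at least $1-2^{-N}$, Soft-Sweep returns a deterministic $(1-\epsilon)$-optimal joint policy in time*
$$(N/\epsilon)^{O(k)}\,\mathrm{poly}(L).$$
*Neither $k$ nor a schedule is part of its input.*

Step 3 may visit the switches in any order, including the stage-by-stage, agent-by-agent order of Peralez et al. (2025). It never revises a decision. The schedule serves only to compute the values that guide it.

The dependence on $k$ has the right form.

**Theorem 3.** [Proof in Appendix E.3] *Assume the randomized exponential time hypothesis. For no function $g$ can a $(1-\epsilon)$-optimal joint policy be found in time $g(k)(L/\epsilon)^{o(k)}$. This holds for tabular models with two agents and horizon two. It also holds at $\epsilon=1/2$ for factored models with many agents.*

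## 6 Domains of Small Width

This section bounds the width of several classes of problems. The bounds are analytical, and we report no experiments. We first show that it suffices to separate the agents from one another.

**Lemma 4.** [Proof in Appendix E.1] *Suppose the agents are the leaves of a rooted binary tree. Suppose that, at every node, the set $S$ of switches of the agents below it satisfies $\operatorname{rank}_S(f)\le\rho$. Then $k\le\rho+1$.*

We consider five classes.

**(a) Coupled rewards.** Each agent controls and partially observes its own independent process, with trajectory $\eta^i$. The total reward is $\sum_iR^i(\eta^i)+\sum_{j=1}^m\prod_iR^i_j(\eta^i)$. The event-based rewards of Becker et al. (2004) are of this kind.

**(b) Aggregated agents.** The state has a shared part $e\in E$ and local parts $y^i$, initially independent given $e$. At each step, an automaton with $m$ states reads the pairs $(y^i,u^i)$ in a fixed order. Its final state and $e$ determine a shared reward and the law of the next shared part $e'$. Each agent's next local state and observation are drawn independently, given $(e,e',y^i,u^i)$. Agents may add local rewards $r^i(e,y^i,u^i)$.

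**(c) Partial history sharing.** Every private history that can occur is a pair $(c,p^i)$ with $p^i\in P^i$. The common history $c$ is the same for all agents and extends the previous common history (Nayyar, Mahajan, and Teneketzis 2013). Let $P=\prod_iP^i$.

**(d) Sparse interactions.** The graph joining switches $a$ and $b$ whenever $\partial_a\partial_bf\not\equiv0$ has treewidth $\tau$.

**(e) Compositions.** The polynomial $f$ is built from the value polynomials of disjoint teams by weighted sums and products, using each team once. Each team has width at most $k_0$.

**Theorem 4.** [Proof in Appendix E.2] *These classes satisfy the following bounds.*

| Class | Bound on $k$ |
|---|---|
| (a) Coupled rewards | $m+3$ |
| (b) Aggregated agents | $2\lvert E\rvert^{\ell+1}m^{2\ell}+1$ |
| (c) Partial history sharing | $\lvert X\rvert\lvert U\rvert\lvert P\rvert+\sum_i\lvert P^i\rvert\lvert U^i\rvert$ |
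| (d) Sparse interactions | $\tau+1$ |
| (e) Compositions | $k_0+1$ |

Bounds (a) and (b) do not depend on the team size, and bounds (a) and (c) do not depend on the horizon. Class (b) covers couplings used in many-agent benchmarks, such as "all robots lift", "all agents share a cell" and "exactly one agent transmits". For fixed $|E|$, $m$ and $\ell$, its policies can be evaluated in time polynomial in $n$, so Soft-Sweep is polynomial in $n$ as well. By (e), the same planner handles combinations of teams drawn from different classes.

## 7 Discussion

Peralez et al. (2025) proved that a single sequential backup is polynomial. Theorem 2 bounds the cost of the entire solution in terms of a quantity that the planner measures itself.

The closest guarantee is the approximation scheme of Mauá, de Campos, and Zaffalon (2012) for influence diagrams of bounded treewidth and bounded variable cardinality. It needs the diagram, and perfect recall makes the treewidth of an unrolled Dec-POMDP grow with the horizon. It does cover class (b) when the horizon and local spaces are fixed and the diagram is supplied. Petrik and Zilberstein (2009) exploit a low-rank interaction matrix when the value is bilinear in two agents' plans. Oliehoek, Whiteson, and Spaan (2011) exploit sparse interactions between histories. Entanglement width requires neither bilinearity nor sparsity.

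Our proof combines several known tools. Abelson (1980) used the rank of a mixed Hessian as a lower bound on communication, and Theorem 1 is an algebraic counterpart in the opposite direction. The decomposition algorithm is due to Oum and Seymour (2006). Compression against probes follows tensor cross interpolation (Oseledets and Tyrtyshnikov 2010). Corollary 1 uses rank concentration (Agrawal, Saha, and Saxena 2013; Forbes, Ghosh, and Saxena 2018).

The algorithm uses only that $f$ is multilinear and nonnegative, so it also applies to influence diagrams and time-dependent finite-state controllers. Lemma 2 and Corollary 1 have a further consequence. If a multilinear polynomial has rank at most $\rho$ along some unknown tree, one can find a tree along which its ranks are $2^{O(\rho)}$. For variable orders, Bhargava et al. (2024) show that exact minimization is NP-hard and give algorithms for generic inputs.

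Some limits remain. The constants in the exponent are large. Exact evaluation cannot be replaced by simulation: a team paid only for one hidden joint action has bounded width, yet finding that action takes exponentially many episodes. Small width is also not necessary for tractability, since symmetry gives another route (Karabulut and Braun 2026). We leave open a version for approximately low rank, and an extension to the competitive setting of Escudie, Sabatelli, and Dibangoye (2026).

---

# Supplementary Material

## A Preliminaries

We write $[z^\mu]G$ for the coefficient of $z^\mu$ in a power series $G$. The *order* of a series is the least degree of its monomials. We use four published results.

**Fact 1** (Schwartz 1980). A nonzero polynomial of total degree $d$ vanishes at a uniform point of $\Gamma^m$ with probability at most $d/|\Gamma|$.

**Fact 2** (Oum and Seymour 2006). For a symmetric matrix $H$, the function $S\mapsto\operatorname{rank}H[S,\bar S]$ is symmetric and submodular. Consider any integer-valued symmetric submodular function on $N$ elements that is $0$ on $\emptyset$ and at most $1$ on singletons. Given $j\ge1$, an algorithm using $2^{O(j)}N^{O(1)}$ steps and evaluations either returns a branch decomposition of width at most $3j+1$ or correctly reports that none has width at most $j$.

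A branch decomposition is a schedule with its root suppressed, so Fact 2 applies to schedules.

**Fact 3** (Good 1960). Let $G$ and $c=(c_1,\dots,c_d)$ be formal power series in $z=(z_1,\dots,z_d)$ and parameters $w$, with $c(z,0)=0$. The equation $z=c(z,w)$ has a unique power series solution $z^*(w)$ with $z^*(0)=0$. With $J=\det(I-\partial c/\partial z)$,
$$G(z^*(w),w)=\sum_{\mu\in\mathbb N^d}[z^\mu]\big(G\,J\,c^\mu\big).$$
This is Good's formula for $z_j=\lambda_jc_j$, evaluated at $\lambda_j=1$. The sum converges formally because $c^\mu$ has order at least $|\mu|$ in $w$.

**Fact 4** (Chen et al. 2006). If $K$-Clique on $\nu$-vertex graphs can be solved in time $g(K)\nu^{o(K)}$ for some function $g$, then 3-SAT can be solved in subexponential time. The reduction also applies to bounded-error algorithms. The randomized exponential time hypothesis states that 3-SAT has no bounded-error subexponential algorithm.

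We also use two elementary bounds. If $f$ is a sum of $\rho$ products across $S$, plus terms that depend on one side only, then differentiating gives $\kappa(S)\le\rho$. Adding one switch to $S$ raises $\kappa(S)$ by at most one, since it adds one row and removes one column.

## B On Soft Values and Schedules

### B.1 Proof of Lemma 1

A soft value is the sum of the soft values of its two extensions. Each greedy choice therefore keeps at least half of it. Since $f\ge0$, the final policy $\theta$ satisfies
$$f(\theta)^D\ge2^{-N}W_D(\emptyset)\ge2^{-N}(\upsilon^*)^D.$$
Hence $f(\theta)\ge2^{-\epsilon}\upsilon^*\ge(1-\epsilon)\upsilon^*$. ∎

### B.2 Proof of Lemma 2

Let $M_0=2^{2N+1}N^2$. Draw $\xi$ uniformly from $\{1/M_0,\dots,1\}^N$ and compute the Hessian $H$ of $f$ at $\xi$.

We always have $\operatorname{rank}H[S,\bar S]\le\kappa(S)$. For each $S$, some minor of size $\kappa(S)$ is a nonzero polynomial of degree at most $N^2$. By Fact 1 and a union bound, equality holds for all $2^N$ cuts with probability at least $1-2^{-N-1}$.

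Apply Fact 2 to $H$ with $j=1,2,\dots$ until it returns a decomposition. This happens for some $j\le k$. Return the corresponding schedule, and let $\hat k\le3k+1$ be its width measured with $H$. ∎

## C From Pairwise to Global Structure

Notation in this section is local. Fix a cut $S$ with entanglement $\kappa$, and write $x=\theta_S$ and $y=\theta_{\bar S}$. Subscripts on functions denote partial derivatives. All minors of $f_{xy}$ of size $\kappa+1$ vanish identically.

For Lemmas 5 and 6, assume $\kappa\ge1$. Split $x=(s,x')$ and $y=(t,y')$, with $s,t\in\mathbb R^\kappa$ chosen so that $\det f_{st}\not\equiv0$. Choose any point where this determinant is nonzero and translate it to the origin. Translation changes neither degrees nor ranks.

### C.1 Separation Along Characteristics

**Lemma 5.** *Let $z=(z_1,z_2)\in\mathbb R^\kappa\times\mathbb R^\kappa$. There are functions $\Sigma(x',z)$, $T(y',z)$, $\alpha(x',z)$ and $\beta(y',z)$, analytic near the origin, such that $\Sigma(0,z)=z_1$, $T(0,z)=z_2$ and*
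$$f\big(\Sigma(x',z),\,x',\,T(y',z),\,y'\big)=\alpha(x',z)+\beta(y',z).\tag{1}$$

*Proof.* The proof has three steps.

**A differential equation.** Near the origin, $f_{st}$ is invertible, so we may use $q=f_t(x,y)$ as coordinates in place of $s$. In these coordinates, $f_{y'}=h(q,x',y)$ for an analytic function $h$.

Vary one coordinate of $x'$ while holding $q$ and $y$ fixed. The velocity $v$ of $x$ satisfies $v^\top f_{xt}=0$. The $\kappa$ columns of $f_{xt}$ are independent and $f_{xy}$ has rank at most $\kappa$, so they span all columns of $f_{xy}$. Hence $v^\top f_{xy'}=0$, and $h$ does not depend on $x'$.

Thus, for every small $x$, the function $u=f(x,\cdot)$ solves the same equation
$$u_{y'}=h(u_t,t,y').\tag{2}$$

**Defining $\Sigma$ and $T$.** Let $q_0(z)=f_t(z_1,0,z_2,0)$. By the implicit function theorem, the equation
$$f_t(\Sigma,x',z_2,0)=q_0(z)\tag{3}$$
defines an analytic function $\Sigma(x',z)$ with $\Sigma(0,z)=z_1$.

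Given $y'$, put $\mathcal H(q,t,\lambda)=y'\cdot h(q,t,\lambda y')$. Consider the following system in the time variable $\lambda$:
$$\dot t=-\mathcal H_q,\qquad\dot q=\mathcal H_t,\qquad t(0)=z_2,\qquad q(0)=q_0(z).\tag{4}$$
Its vector field vanishes when $y'=0$. For small $(y',z)$, its solution therefore exists on $[0,1]$ and is analytic in $(y',z)$. Set $T(y',z)=t(1)$, so that $T(0,z)=z_2$. System (4) does not involve $x'$.

**Separation.** Let $u=f(\Sigma(x',z),x',\cdot)$. Let $\tilde t$ solve
$$\dot{\tilde t}=-\mathcal H_q\big(u_t(\tilde t,\lambda y'),\tilde t,\lambda\big),\qquad\tilde t(0)=z_2,$$
and put $\tilde q=u_t(\tilde t,\lambda y')$. Differentiating (2) in $t$ gives $u_{ty'}y'=\mathcal H_t+u_{tt}\mathcal H_q$. Therefore
$$\dot{\tilde q}=u_{tt}\dot{\tilde t}+u_{ty'}y'=\mathcal H_t.$$
By (3), $\tilde q(0)=q_0(z)$. So $(\tilde t,\tilde q)$ solves (4), and by uniqueness it equals $(t,q)$. It follows that
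$$\frac d{d\lambda}u(t,\lambda y')=q\cdot\dot t+\mathcal H(q,t,\lambda).$$
The right-hand side depends only on $(y',z,\lambda)$. Let $\beta(y',z)$ be its integral over $[0,1]$, and let $\alpha(x',z)=u(z_2,0)$. This gives (1). ∎

### C.2 Rank of Truncated Powers

**Lemma 6.** *Let $g$ consist of the terms of $f^D$ that have degree at most $p$ in $x$ and at most $p$ in $y$. Then*
$$\operatorname{rank}_S(g)\le(D+1)\binom{2\kappa}{\kappa}\binom{\kappa+p}{\kappa}^2.$$

*Proof.* Define
$$a(x,z)=s+z_1-\Sigma(x',z),\qquad b(y,z)=t+z_2-T(y',z).$$
Then $a(0,z)=0$ and $b(0,z)=0$. The equation $z=(a,b)$ says that $\Sigma(x',z)=s$ and $T(y',z)=t$. At its solution $z^*(x,y)$, identity (1) gives $f(x,y)=\alpha+\beta$.

Apply Fact 3 with $w=(x,y)$, $c=(a,b)$ and $G=(\alpha+\beta)^D$:
$$f^D=\sum_{\mu,\nu\in\mathbb N^\kappa}[z_1^\mu z_2^\nu]\Big((\alpha+\beta)^D\,J\,a^\mu b^\nu\Big).\tag{5}$$

The first $\kappa$ rows of the matrix defining $J$ depend only on $(x,z)$. The last $\kappa$ rows depend only on $(y,z)$. Laplace expansion and the binomial theorem give
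$$(\alpha+\beta)^DJ=\sum_{l=1}^{\Lambda}A_l(x,z)B_l(y,z),\qquad\Lambda=(D+1)\binom{2\kappa}{\kappa}.$$

By the rule for the coefficients of a product,
$$[z_1^\mu z_2^\nu]\big(A_la^\mu\cdot B_lb^\nu\big)=\sum_{\mu'\le\mu,\ \nu'\le\nu}[z_1^{\mu-\mu'}z_2^{\nu'}](A_la^\mu)\cdot[z_1^{\mu'}z_2^{\nu-\nu'}](B_lb^\nu).$$
For fixed $(\mu',\nu')$, the first factor does not involve $\nu$ and the second does not involve $\mu$. Summing over $\mu$ and $\nu$ first, (5) becomes
$$f^D=\sum_{l=1}^{\Lambda}\ \sum_{\mu',\nu'\in\mathbb N^\kappa}P_{l\mu'\nu'}(x)\,Q_{l\mu'\nu'}(y),$$
where
$$P_{l\mu'\nu'}=\sum_{\mu\ge\mu'}[z_1^{\mu-\mu'}z_2^{\nu'}](A_la^\mu),\qquad Q_{l\mu'\nu'}=\sum_{\nu\ge\nu'}[z_1^{\mu'}z_2^{\nu-\nu'}](B_lb^\nu).$$

The series $a^\mu$ has order at least $|\mu|$ in $x$, and $b^\nu$ has order at least $|\nu|$ in $y$. Each monomial thus receives finitely many contributions, which justifies the rearrangement. It also follows that $P_{l\mu'\nu'}$ has order at least $|\mu'|$ and $Q_{l\mu'\nu'}$ has order at least $|\nu'|$.

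Now truncate every $P$ and $Q$ at degree $p$. The sum becomes $g$, and only terms with $|\mu'|,|\nu'|\le p$ survive. There are at most $\Lambda\binom{\kappa+p}{\kappa}^2$ of them. ∎

### C.3 Proof of Theorem 1

**Upper bound.** If $\kappa=0$, then $f$ is a function of $x$ plus a function of $y$, and $f^D$ has rank at most $D+1$. Otherwise apply Lemma 6 with $p=ND$, so that $g=f^D$. The claim follows from $\binom{2\kappa}{\kappa}\le4^\kappa$ and $\binom{\kappa+p}{\kappa}\le(p+1)^\kappa$. The bound increases with $D$, so it covers every $d\le D$.

**Lower bound.** Translate to a point where $H=f_{xy}$ has rank $\kappa$. Let
$$e=f(x,0)+f(0,y)-f(0,0),\qquad\tilde f=f-e.$$
Every monomial of $\tilde f$ involves both $x$ and $y$, and its part of bidegree $(1,1)$ is $x^\top Hy$. The part of $\tilde f^D$ of bidegree $(D,D)$ is therefore $(x^\top Hy)^D$.

After invertible linear changes of $x$ and of $y$, this part equals $(\sum_{j\le\kappa}x_jy_j)^D$. Its coefficient matrix is diagonal with $\binom{\kappa+D-1}{D}$ nonzero entries. Hence $\operatorname{rank}_S(\tilde f^D)\ge\binom{\kappa+D-1}{D}$.

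On the other hand, $\tilde f^D=\sum_{d=0}^D\binom Ddf^d(-e)^{D-d}$. Each of these powers of $e$ has rank at most $D+1$, and rank is subadditive and submultiplicative. So
$$\operatorname{rank}_S(\tilde f^D)\le(D+1)^2\max_{d\le D}\operatorname{rank}_S(f^d).\qquad∎$$

### C.4 Proof of Corollary 1

Let $\rho=\operatorname{rank}_S(f)$. Appendix A gives $\kappa\le\rho$.

Consider the matrix $[\partial_x^I\partial_y^Kf(x,y)]$, indexed by $I\subseteq S$ and $K\subseteq\bar S$. At each point it is the coefficient matrix of a translate of $f$. It thus has rank $\rho$ at each point, and also over the field $\mathbb R(x,y)$.

Number the switches and order the sets $I$ by $\sum_{i\in I}2^i$. Call $I$ *new* if its row is not an $\mathbb R(x,y)$-combination of earlier rows. Exactly $\rho$ sets are new.

Suppose $I$ is not new and $i\notin I$. Differentiate its dependency in $x_i$. The derivative of row $I'$ is row $I'\cup\{i\}$ if $i\notin I'$, and zero otherwise. So row $I\cup\{i\}$ is again a combination of earlier rows.

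It follows that every subset of a new set is new. Each new set therefore has at most $p=\lfloor\log_2\rho\rfloor$ elements. The same argument applies to columns.

The minor formed by the new rows and new columns is a nonzero polynomial. Choose the origin where this minor and $\det f_{st}$ are both nonzero. The truncation of $f$ at degree $p$ on each side then has rank $\rho$, and Lemma 6 with $D=1$ gives
$$\rho\le2\binom{2\kappa}{\kappa}\binom{\kappa+p}{\kappa}^2\le4^\kappa\binom{\kappa+p}{\kappa}^2.$$

Put $\gamma=(\log_2\rho)/\kappa$. Since $\binom{\kappa+p}{\kappa}\le(\mathrm e(1+\gamma))^\kappa$, we obtain $2^\gamma\le4\mathrm e^2(1+\gamma)^2$. This fails for all $\gamma\ge13$, so $\rho\le2^{13\kappa}$.

Finally, write $f=\langle P(x),Q(y)\rangle$ with vectors of dimension $\rho$. The optimal completion value is $\max_{y\in\{0,1\}^{\bar S}}\langle P(x),Q(y)\rangle$. This is a maximum of finitely many linear functions of $P(x)$. ∎

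## D Analysis of Soft-Sweep

### D.1 Proof of Lemma 3

Fix a node $S$. By Theorem 1, $f^D=\sum_{j\le\rho}P_j(\theta_S)Q_j(\theta_{\bar S})$ with $\rho\le R$ and linearly independent $Q_j$. The determinant of $[Q_j(\xi^m_{\bar S})]_{j,m\le\rho}$ is then a nonzero polynomial in the probes, of degree at most $RND$.

There are fewer than $2N$ nodes. By Fact 1, all these determinants are nonzero with probability at least $1-2N^2DR/M=1-2^{-N-1}$. Assume this event.

If two weighted lists at $S$ have the same weighted sum of $\phi_S$, they have the same weighted sum of each $P_j$. They therefore have the same weighted sum of $f(\cdot,y)^D$ for every $y\in\mathbb R^{\bar S}$.

We show by induction that the list at each node $S$ satisfies
$$\sum_a\omega(a)f(a,y)^D=\sum_{a\in\{0,1\}^S\text{ consistent with }\iota}f(a,y)^D\qquad\text{for all }y.\tag{6}$$
This holds at the leaves. At an internal node, apply (6) to one child and then to the other. This proves (6) for the list of all combinations. Steps 2 and 3 of the backup preserve the weighted sum of $\phi_S$, and hence preserve (6). At the root, (6) is the claim. ∎

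### D.2 Proof of Theorem 2

With probability at least $1-2^{-N}$, the events of Lemmas 2 and 3 both hold. All soft values are then exact, and Lemma 1 gives the guarantee.

The sweep computes $2N$ soft values, each with $N-1$ backups. A backup makes at most $R^3$ evaluations and performs Gaussian elimination on a matrix of size at most $R\times R^2$. Since $\hat k\le3k+1$, we have $R=(N/\epsilon)^{O(k)}$.

It remains to bound the lengths of the numbers. All entries of the vectors $\phi_S$ share one denominator and have $D\cdot\mathrm{poly}(L,\log M)$ bits. By (6), each coordinate of the weighted sum preserved at a node is a sum of at most $2^N$ such entries. Its length thus obeys a bound of the same form, whatever the depth of the node. By Cramer's rule, the new weights have $\mathrm{poly}(R,D,L)$ bits. The total time is $(N/\epsilon)^{O(k)}\mathrm{poly}(L)$. ∎

## E Width Bounds and Hardness

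### E.1 Proof of Lemma 4

The nodes of the agents' tree have entanglement at most $\rho$. It remains to schedule the switches of each agent $i$.

Write $f=\sum_{j\le\rho}g_j(\theta^i)h_j(\theta^{-i})$. We may take each $g_j$ to be $f$ with the other agents' policies fixed, since such restrictions span the required space.

Private histories record past actions, so the switches of agent $i$ form a forest. Call $b'$ an *$e$-child* of $b$ if $b$ is the last switch consulted before $b'$ and its outcome was $e\in\{0,1\}$. Each $g_j$ is a linear combination of products of factors $\theta_b$ or $1-\theta_b$, taken along paths that start at a root.

Call $S$ a *branch* if it is a union of full subtrees whose roots are all $e$-children of one switch, or are all roots of the forest. Every path that meets a branch has the same prefix before entering it and stays in it afterwards. Hence
$$g_j=c_j(\theta_{\bar S})+\pi(\theta_{\bar S})V_j(\theta_S),$$
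where $\pi$ is the product along that prefix. Substituting into $f$ gives $\kappa(S)\le\rho$.

Schedule the subtree of $b$ recursively. Merge the subtrees of its $0$-children one at a time, and do the same for its $1$-children. Add $b$ to the first group, then merge the two groups. Finally, merge the trees of the forest one at a time. Every node is a singleton, a branch, or a branch plus one switch. Its entanglement is thus at most $\rho+1$. ∎

### E.2 Proof of Theorem 4

**(a)** By independence, $f=\sum_i\bar R^i(\theta^i)+\sum_{j\le m}\prod_i\bar R^i_j(\theta^i)$, where bars denote expectations. Every set of agents has rank at most $m+2$. Apply Lemma 4.

**(b)** Let $A$ be an interval of agents in the automaton's order. Fix $e_0,\dots,e_\ell$, and fix the automaton's states on entering and leaving $A$ at each step. There are at most $|E|^{\ell+1}m^{2\ell}$ choices.

For each choice, the probability of a trajectory is a product of two factors. One involves only the local trajectories and switches of $A$, and the other involves only those outside $A$. The reward is a sum of two terms that separate in the same way. Summing over local trajectories gives two products per choice. Apply Lemma 4 to the tree that adds agents in order.

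Applying the same factorization agent by agent evaluates $f$ through products of matrices of dimension $m^\ell$. This takes time polynomial in $n$.

**(c)** Common histories form a tree. Fix a common history $c$, and let $S$ consist of all switches in the subtrees of some of its children. Condition on the state $x$, the private parts $p$ and the joint action $u$ at $c$. This gives
$$f=g(\theta_{\bar S})+\sum_{x,p,u}\Pr\{c,x,p,u\}\,V_{x,p,u}(\theta_S),$$
where $V_{x,p,u}$ is the conditional expected reward collected in those subtrees. The probabilities depend only on $\theta_{\bar S}$. Hence $\kappa(S)\le|X||P||U|$.

Merge the children's subtrees one at a time. Then add the switches at $c$, of which there are at most $\sum_i|P^i||U^i|$. Switches of impossible histories do not affect $f$ and can be added last.

**(d)** Take a binary tree decomposition of width $\tau$ in which each switch is assigned to its own leaf, whose bag contains it. Let $S$ be the switches assigned below a node. Every edge between $S$ and $\bar S$ has an endpoint in that node's bag. The nonzero entries of the Hessian block therefore lie in at most $\tau+1$ rows and columns altogether, and $\kappa(S)\le\tau+1$.

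**(e)** For each subformula $g$, we have $f=A+Bg$, where $A$ and $B$ do not involve the switches of $g$. These switches thus have entanglement at most one.

For a cut $S$ inside one team, the Hessian block is $B$ times the team's own block, next to a block of rank at most one. Combining the teams' schedules along the formula gives width at most $k_0+1$. ∎

### E.3 Proof of Theorem 3

We reduce from $K$-Clique, with $2\le K\le\nu$. We may assume that the graph has an edge. Label its vertices $1/\nu,2/\nu,\dots,1$.

The first step gives no reward. Whatever the actions, the state moves to a uniform ordered pair $(j,j')$ of distinct elements of $\{1,\dots,K\}$. Agent 1 observes $j$, and agent 2 observes the set $\{j,j'\}$.

Agent 1 then names a vertex $a$. Agent 2 names two adjacent vertices, one for each index that it observed. If $b$ is its vertex for $j$, the reward is $1-(a-b)^2$. There is no discounting.

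A deterministic policy has value $1$ exactly when the agents always agree. This is possible exactly when the graph has a $K$-clique. Otherwise $\upsilon^*\le1-1/(K^2\nu^2)$. With $\epsilon=1/(2K^2\nu^2)$, evaluating a $(1-\epsilon)$-optimal policy decides the instance. Both $L$ and $1/\epsilon$ are polynomial in $\nu$.

Write $a_j$ and $b_{jj'}$ for the answers of the agents in state $(j,j')$. The agents randomize independently, so
$$f=1-\frac1{K(K-1)}\sum_{j\ne j'}\Big(\mathbb E[a_j^2]-2\,\mathbb E[a_j]\,\mathbb E[b_{jj'}]+\mathbb E[b_{jj'}^2]\Big).$$
Grouping the cross terms by $j$ shows that the rank between the agents is at most $K+2$. Lemma 4 gives $k\le K+3$. An algorithm with the stated running time would thus solve $K$-Clique in time $g'(K)\nu^{o(K)}$, which Fact 4 and the hypothesis exclude.

For $\epsilon=1/2$, take $K^2\nu^2$ independent copies, each with its own two agents, and multiply their rewards. The optimal value is $1$ if there is a clique and at most $1/\mathrm e<1/2$ otherwise. The value polynomial is the product of those of the copies, so $L$ remains polynomial in $\nu$. Each agent has rank at most $K+2$, and each union of copies has rank one. Lemma 4 again gives $k\le K+3$, and the same conclusion follows. ∎
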